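# The Space Complexity of Logistic Loss up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits are needed to approximate logistic loss within a factor $1+\epsilon$ at all parameter vectors. For data with $d$ features, $B$-bit entries and complexity measure at most $\mu$, the answer is
$$\Theta\Big(d^2\Big(\frac{\mu}{\epsilon^2}+\frac{\mu}{\epsilon}+B\Big)\Big).$$
This holds for all $\epsilon\ge d^{-O(1)}$, including large $\epsilon$, under mild conditions on the other parameters. Dexter, Drineas and Khanna proved lower bounds of $\tilde\Omega(d/\epsilon^2)$ and $\tilde\Omega(\mu d)$, and asked whether coresets use an optimal number of bits. We show that they do not: storing a coreset requires $\Omega(B\mu d^2/\epsilon^2)$ bits. Our upper bound comes from a metric entropy estimate for sums of ReLU functions that has no logarithmic factors.

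## 1 Introduction

Logistic regression accesses its data through a single convex function. After absorbing the labels into the rows $x_i^T$ of the data matrix $X\in\mathbb R^{n\times d}$, this function and its piecewise linear counterpart, the ReLU loss, are
$$\mathcal L(\beta)=\sum_{i=1}^n\log\big(1+e^{x_i^T\beta}\big),\qquad \mathcal R(\beta)=\sum_{i=1}^n(x_i^T\beta)_+ .$$
We study data structures $\tilde{\mathcal L}$ satisfying
$$\mathcal L(\beta)\le\tilde{\mathcal L}(\beta)\le(1+\epsilon)\mathcal L(\beta)\quad\text{for all }\beta\in\mathbb R^d.\tag{1}$$
For small $\epsilon$, this is the usual $1\pm\epsilon$ guarantee up to rescaling. The standard example is a *coreset*, a subset of the rows with nonnegative weights whose weighted loss satisfies (1). How far the data can be compressed depends on the following quantity.

**Definition 1** (Complexity measure [11]). $\mu(X)$ is the least $\mu\ge1$ such that $\mathcal R(-\beta)\le\mu\mathcal R(\beta)$ for all $\beta$.

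Consider integer matrices with at most $n$ rows, $d$ columns, entries of magnitude at most $2^B$, and $\mu(X)\le\mu$. Let $S$ be the least number of bits with which a data structure can satisfy (1) with probability $2/3$ on every such input. Running time is unrestricted and shared random bits are free.

Dexter, Drineas and Khanna [5] took $B=O(\log nd)$. They proved $S=\tilde\Omega(d/\epsilon^2)$ for constant $\mu$ and $S=\tilde\Omega(\mu d)$ for constant $\epsilon$. They left open the joint dependence on $\mu$ and $\epsilon$, a gap of a factor $d$, and the bit optimality of coresets. We settle all three.

**Theorem 1.** *Fix $\gamma>0$ and let $d$ be sufficiently large. Suppose that $\epsilon\ge d^{-\gamma}$ and*
$$1\le\mu\le2^{d/100},\qquad n\ge\mu d\max\{1,\epsilon^{-2}\},\qquad B\ge\log_2n.\tag{2}$$
*Then $S=\Theta\big(d^2(\mu/\epsilon^2+\mu/\epsilon+B)\big)$, with constants depending only on $\gamma$.*

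### 1.1 Our contributions

- We give a deterministic data structure with $O(d^2(\mu/\epsilon^2+\mu/\epsilon+B+\log n))$ bits, for all values of the parameters (Theorem 3). This is the main technical result.
- We prove the matching lower bound (Theorem 2). For smaller $\epsilon$, as long as $d\ge C\log(1/\epsilon)$, it loses at most a factor $\log^4(1/\epsilon)$.
- We show that coresets exceed the optimal space by a factor $\Omega(\min\{B,\mu/\epsilon^2\})$, however they are encoded (Corollary 1).
- The same bounds hold for ReLU loss. In the range of Theorem 1, they show that the for-all $\ell_1$ subspace sketch problem has complexity $\Theta(d^2(\epsilon^{-2}+B))$.

### 1.2 Related work

Munteanu et al. [11] introduced coresets parameterized by $\mu$. The construction of Munteanu and Omlor [10] keeps $O(\mu d\epsilon^{-2}\log^3(\mu d/\epsilon))$ rows, each of $O(dB)$ bits. Woodruff and Yasuda [15] proved lower bounds for mergeable coresets.

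The case $\mu=1$ is closely tied to sketching $\|X\beta\|_1$. Li, Wang and Woodruff [9] proved that this takes $\tilde\Omega(d/\epsilon^2)$ bits. Li [7] recently obtained $\Omega(d^2/(\epsilon^2\log^4(1/\epsilon)))$, the closest earlier lower bound. As in his construction, we attach many bits to each row and read them through a Hadamard transform. Our inner products stay bounded, which removes the logarithms and lets us combine $\mu$ instances. We combine them using the nearly orthogonal vectors and mirrored rows of [5]. Choosing a query to align many small differences goes back to lower bounds for cut sketches [2].

For upper bounds, Reis and Rothvoss [12] proved that $O(d/\epsilon^2)$ reweighted rows preserve $\|X\beta\|_1$. This bounds rows rather than bits. Our Lemma 4 adapts their idea of following the volume of a convex body as segments are subtracted. Wang et al. [14] separate word length from accuracy for subspace embeddings by storing a crude summary and a quantized refinement, at a logarithmic cost per entry.

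We also use three older ideas: describing a function by the mistakes of a learner, as in [1]; sampling scale by scale to cover a convex hull [4]; and combining PAC-Bayesian bounds with chaining [3].

### 1.3 Notation

We write $t_+=\max\{t,0\}$, $[k]=\{1,\dots,k\}$, and $e_i$ for the standard basis vectors. The letters $C,c$ denote positive absolute constants that may change between occurrences. A convex body is compact, convex, and has nonempty interior. Its support function is $\sigma_K(a)=\max_{y\in K}\langle a,y\rangle$. Standard tools are collected in Appendix A, and the lemmas are proved in Appendix B.

## 2 Space complexity lower bounds

Call two matrices *compatible* if their ReLU losses are within a factor $1+\epsilon$ of each other at every $\beta$.

**Lemma 1.** *Suppose every pairwise compatible subfamily of a finite family of inputs contains at most a fraction $\rho$ of it. Then satisfying (1) with probability $2/3$ on this family requires $\log_2(1/\rho)-1$ bits.*

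### 2.1 Combining many instances

Let $k=\lfloor d/5\rfloor$ and $M=\lfloor\mu\rfloor$. By Hoeffding's inequality and a union bound, there are $\lfloor e^{k/16}\rfloor$ vectors $c_g\in\{\pm1\}^k$ with pairwise inner products at most $k/2$. Under (2), for large $d$, there are at least $M$ of them.

Take $G\le M$ blocks $A_1,\dots,A_G$, each a list of $n_0$ vectors in $\{0,1\}^{3k}$. For $a\in A_g$, let $\tilde a=(a,c_g,1)$, padded with zeros to length $d$. Let $X$ have the two rows $M\tilde a$ and $-\tilde a$ for every such $a$.

**Lemma 2.** *We have $\mu(X)\le M$. Suppose $0\le\langle a,y\rangle\le R$ for all vectors $a$ of all blocks, and let $t\in[-1,R]$. Put*
$$\beta=\Big(y,\ \tfrac{2(R+1)}{k}c_g,\ -2(R+1)-t\Big),\qquad F=\sum_{a\in A_g}(\langle a,y\rangle-t)_+ .$$
*Then, with $\sum\tilde a$ taken over all blocks,*
$$MF\le\mathcal R(\beta)\le MF+5(R+1)Gn_0,\qquad \mathcal R(\beta)=(M+1)F-\Big\langle\sum\tilde a,\beta\Big\rangle .$$

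### 2.2 An $\Omega(\mu d^2/\epsilon^2)$ lower bound

**Theorem 2.** *Assume (2), and let $d$ exceed a sufficiently large absolute constant.*

*(a) For every $\epsilon>0$, $S=\Omega(d^2B+\mu d^2/(1+\epsilon))$.*

*(b) If $\epsilon\le1$ and $r$ is a positive integer with $d\ge12r\epsilon^{-2/r}$, then $S=\Omega(\mu d^2/(r^4\epsilon^2))$.*

*Proof.* (a) For a $k\times k$ matrix $Y$ with entries in $[2^B]$, take the rows of $[I\ \ Y]$ and their negatives, padded with zeros. The complexity measure is $1$. The zero set of $\mathcal R$ is the kernel, which determines $Y$. No two of these matrices are compatible, so $S\ge k^2B-1$.

Next let $G=\lfloor M/(200(1+\epsilon))\rfloor$. If $G=0$, the bound just proved suffices. Otherwise, rewrite the vectors $c_g$ as a binary code with Hamming distance at least $k/4$. For each block, choose $k$ codewords as the columns of a $k\times k$ matrix with rows $u^1,\dots,u^k$. The block consists of the vectors $(u^i,e_i,0)$.

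Two different choices differ in some column $j$ of some block. Name the two columns $w,w'$ so that $w_i=1$ and $w'_i=0$ for at least $k/8$ indices $i$. Apply Lemma 2 to that block with $y=(e_j,\mathbf 1-w',0)$, $R=2$ and $t=1$. One input has $F\ge k/8$ and the other has $F=0$. Their losses are at least $Mk/8$ and at most $15Gk$, so they are incompatible. There are $2^{\Omega(Gk^2)}$ choices, and Lemma 1 proves (a).

(b) If $\epsilon>1/(600r^2)$, use (a). Otherwise let $m=2^\ell$ be the largest power of two with $\sqrt m\le1/(600r^2\epsilon)$.

*Construction.* Split the coordinates of $\mathbb F_2^\ell$ into $r$ possibly empty parts of size at most $\lceil\ell/r\rceil$. Index new coordinates by a part together with a binary string on that part. There are at most $2rm^{1/r}\le k$ such coordinates.

For $w\in\mathbb F_2^\ell$, let $\phi(w)\in\{0,1\}^k$ mark the $r$ restrictions of $w$. For $\xi\in\mathbb F_2^\ell$, let $\chi(\xi)\in\{0,1\}^k$ list the inner product modulo $2$ of each string with the corresponding restriction of $\xi$. Then
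$$\langle\phi(w),\chi(\xi)\rangle\in\{0,\dots,r\},\qquad \langle\phi(w),\chi(\xi)\rangle\equiv w\cdot\xi\pmod 2.$$

Use $G=M$ blocks. Block $g$ consists of the $n_0=km$ vectors
$$(u^{g,i,w},\,e_i,\,\phi(w)),\qquad i\in[k],\ w\in\mathbb F_2^\ell,$$
where the $u^{g,i,w}\in\{0,1\}^k$ are arbitrary. The matrix has $2Mkm\le n$ rows and entries of magnitude at most $M\le2^B$. It is specified by the $N=Mk^2m$ signs $s_{g,i,j,w}=(-1)^{u_j^{g,i,w}}$.

*Compatible inputs have close Hadamard transforms.* Let $s,s'$ give compatible matrices with the same vector $\sum\tilde a$. Apply Lemma 2 with $R=r+2$ and $y=(e_j,v,\chi(\xi))$, where $v\in\{0,1\}^k$. Both losses are at most $6(R+1)Mkm$. Hence the two values of $F$ differ by at most $6\epsilon(R+1)km$, for every $t\in[-1,R]$.

For integers $0\le q\le R$,
$$(-1)^q=(q+1)_+-3q_++4\sum_{t=1}^{R-1}(-1)^{t+1}(q-t)_+ .$$
The absolute values of the coefficients sum to $4R$. Substituting $q=\langle a,y\rangle$ and summing over block $g$ gives
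$$\Big|\sum_i(-1)^{v_i}\sum_w(-1)^{w\cdot\xi}(s-s')_{g,i,j,w}\Big|\le24\epsilon R(R+1)km\le288\epsilon r^2km\le\frac{k\sqrt m}{2}.$$
Choose $v$ to make every term of the outer sum nonnegative, and then sum over $g,j,\xi$. We obtain
$$\|U(s-s')\|_1\le N/2,\tag{3}$$
where the orthogonal matrix $U$ applies the normalized Hadamard transform in the index $w$.

*Counting.* Fix $s$ and let $s'$ be uniform. Each coordinate $Z$ of $Us'$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. By symmetry and Hölder's inequality, $\mathbb E|Z-t|\ge\mathbb E|Z|\ge1/\sqrt3$ for every real $t$. So the left side of (3) has mean at least $N/\sqrt3$. It is convex and $\sqrt N$-Lipschitz in $s'$. By Fact 1, (3) holds with probability at most $2e^{-cN}$.

The vector $\sum\tilde a$ takes at most $(N/k+1)^k$ values. This is $e^{o(N)}$, since $N/k\ge k$. Lemma 1 now gives $S=\Omega(N)=\Omega(\mu d^2/(r^4\epsilon^2))$. ∎

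Taking $r=\lceil4\gamma\rceil$ proves the lower bound in Theorem 1. Taking $r=\lceil\log(1/\epsilon)\rceil$ covers all $d\ge C\log(1/\epsilon)$ for small $\epsilon$.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $\mu\le2^{d/300}$, $B\ge2\log_2n$ and $\epsilon\le\epsilon_0(\gamma)$. Any data structure from which a coreset can be recovered with probability $2/3$ uses $\Omega_\gamma(B\mu d^2/\epsilon^2)$ bits.*

*Proof.* Take the family from Theorem 2(b) with dimension $d'=\lfloor d/2\rfloor$ and accuracy $2\epsilon$. Its matrices have $n'=2^{O(d)}$ rows, each specified by $O(d)$ bits. Evaluating a coreset at $\beta=0$ shows that its weights are at most $2n'$. Rounding them up to multiples of $\epsilon$ adds at most $\epsilon\mathcal L$ to the estimate. A coreset with $q$ rows therefore gives accuracy $2\epsilon$ in $O(qd)$ bits. It follows that, for some $X_0$ in the family, every coreset has at least $q=\Omega_\gamma(\mu d/\epsilon^2)$ rows.

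Extend each vector $\tilde a$ of $X_0$ by $d'$ independent uniform integers between $1$ and $2^{B/2}$, and form the rows $M\tilde a,-\tilde a$ as before. The result is a valid input. Deleting the new coordinates from any of its coresets gives a coreset of $X_0$. Since the vectors $\tilde a$ are distinct, the coreset reveals the extensions of at least $q/2$ of them. With the random bits fixed, each memory state is thus correct for at most a fraction $2^{-\Omega(qdB)}$ of the extensions. ∎

## 3 A matching upper bound

Let $\mathcal Z$ be the cone of functions
$$h(x)=\int\langle a,x\rangle_+\,d\alpha(a),$$
where $\alpha$ is a finite measure on $\mathbb R^d$ with finite first moment. These functions are nonnegative, convex and positively homogeneous. Gaussian measures show that $\mathcal Z$ contains all Euclidean seminorms.

### 3.1 The metric entropy of ReLU losses

Fix a convex body $Q$ with $0$ in its interior and $-Q\subseteq\mu Q$. Let
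$$\mathcal H=\{h\in\mathcal Z: h\le1\text{ on }Q\}.$$
Distances and nets refer to the supremum norm on $Q$. A net need not lie in the set it covers unless we say so.

**Proposition 1.** *For $0<\epsilon\le1$, the class $\mathcal H$ contains an $\epsilon$-net of size $\exp(O(\mu d^2/\epsilon^2))$.*

The proof adds noise to both the rows and the queries, and then removes it one scale at a time. At a constant noise level, a vector carries only $O(d)$ bits. Finer scales need more bits per vector but far fewer vectors. The query noise is a uniform point $z$ of $Q$. The next lemma supplies the row noise.

**Lemma 3.** *There is a convex body $W\ni0$, depending only on $Q$, such that:*

*(i) a uniform point $b$ of $W$ satisfies $\mathbb E\langle b,x\rangle_+\le1$ for all $x\in Q$;*

*(ii) every $h\in\mathcal H$ can be written as $h(x)=\mathbb E\langle a,x\rangle_+$, where the random vector $a$ always satisfies $a\in2W$ and $\mathbb E_z|\langle a,z\rangle|\le4\mu$.*

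Fix such a representation of each $h$. With $a,b,z$ independent, define
$$h_j(x)=\mathbb E\langle a+2^{-j}b,\ x+2^{-j}z\rangle_+,\qquad (\mathcal Af)(x)=\mathbb Ef\Big(\frac{x+z}2\Big).$$

**Lemma 4** (Coarsest scale). *For finite $\mathcal F\subset\mathcal H$ and $0<\epsilon\le1$, the set $\{\mathcal Ah:h\in\mathcal F\}$ has an $O(\epsilon)$-net of size $\exp(O(\mu d^2/\epsilon^2))$.*

**Lemma 5** (Finer scales). *For finite $\mathcal F\subset\mathcal H$, $j\ge0$ and $0<\delta\le1$, the set $\{h_{j+1}-h_j:h\in\mathcal F\}$ has a $\delta$-net whose size has logarithm*
$$O\big((j+1)d+(j+1)^2\,2^{-j}\mu d^2/\delta^2\big).$$

*Proof of Proposition 1.* Let $\mathcal F\subset\mathcal H$ be finite and let $J=\lceil\log_2(8\mu/\epsilon)\rceil$. Lemma 3(i) and $-Q\subseteq\mu Q$ give $\mathbb E|\langle b,x\rangle|\le2\mu$ on $Q$. Hence, on $Q$,
$$|h_J(x)-h(x)|\le2^{-J}\,\mathbb E\big(|\langle a,z\rangle|+|\langle b,x\rangle|+|\langle b,z\rangle|\big)\le\epsilon.$$

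We have $h_0=4\mathcal Ag$, where $g(x)=\frac12\mathbb E\langle a+b,x\rangle_+$ belongs to $\mathcal H$. So Lemma 4 covers the functions $h_0$. For $j<J$, cover the functions $h_{j+1}-h_j$ by Lemma 5 with $\delta=\epsilon2^{-j/4}$. Sums of net elements form an $O(\epsilon)$-net of $\mathcal F$. The logarithm of its size is
$$O\Big(dJ^2+\frac{\mu d^2}{\epsilon^2}\sum_{j\ge0}(j+1)^22^{-j/2}\Big)=O\Big(\frac{\mu d^2}{\epsilon^2}\Big).$$
After rescaling $\epsilon$, this bounds the size of every $\epsilon$-separated subset of $\mathcal H$. A maximal such subset is the required net. ∎

### 3.2 The data structure

**Theorem 3.** *For all $n,d,B,\mu$ and $\epsilon>0$, a deterministic data structure satisfies (1) using $O\big(d^2(\mu/\epsilon^2+\mu/\epsilon+B+\log n)\big)$ bits.*

*Proof.* Store $X^TX$ and the number of rows, which we now call $n$. This takes $O(d^2(B+\log n))$ bits. The decoder then knows the row space, so we may restrict $\beta$ to it.

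*Making the loss homogeneous.* Let $\xi$ be a standard logistic random variable. It is symmetric, $\mathbb E|\xi|=2\log2$, and $\mathbb E(t+\xi)_+=\log(1+e^t)$. For $v=(\beta,s)$, put
$$h(v)=\sum_i\mathbb E(x_i^T\beta+s\xi)_+ .$$
Then $h\in\mathcal Z$ in dimension at most $d+1$, and $h(\beta,1)=\mathcal L(\beta)$. The function $h(v)-\mathcal R(\beta)$ is nonnegative by Jensen's inequality. It is also even, because $h(v)-h(-v)=\sum_ix_i^T\beta=\mathcal R(\beta)-\mathcal R(-\beta)$. Therefore $h(-v)\le\mu h(v)$.

The norm $\nu(v)=h(v)+h(-v)$ lies between $\max\{\|X\beta\|_1,n|s|\}$ and $\|X\beta\|_1+2n|s|$. The decoder knows the function $q(v)=\sqrt n\|X\beta\|_2+2n|s|$. It belongs to $\mathcal Z$ and satisfies $\nu\le q\le3\sqrt n\,\nu$.

*One refinement.* Let $f\in\mathcal Z$ be positive away from $0$, with $f(-v)\le\lambda f(v)$. Suppose the decoder knows $g\in\mathcal Z$ with $f\le g\le6f$. The body $Q=\{g\le1\}$ satisfies $-Q\subseteq6\lambda Q$. By Proposition 1 and homogeneity, $O(\lambda d^2/\delta^2)$ bits specify a function $f'\in\mathcal Z$ with
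$$|f'-f|\le\delta g.\tag{4}$$
For $\delta=1/12$ we get $f\le2f'\le3f$. Thus $2f'$ can serve as $g$ for any next target between $f/2$ and $f$.

*The sequence of targets.* Starting from $g=q$, refine with $\delta=1/12$ through

1. the functions $2^{-i}q+(1-2^{-i})\nu$ for $0\le i\le\lceil\log_2(3\sqrt n)\rceil$, each with $\lambda=1$;
2. the functions $f_i(v)=h(v)+2^{-i}h(-v)$ for $0\le i\le\lceil\log_2\mu\rceil$, with $\lambda=2^i$.

Each target lies between half of its predecessor and its predecessor. So does $h$, if placed last. The first phase costs $O(d^2\log(2n))$ bits. The second costs $O(2^id^2)$ bits up to $f_i$.

If $\epsilon\le5$, complete both phases and apply (4) to $h$ with $\delta=\epsilon/12$. Then $h\le f'+\delta g\le(1+\epsilon)h$, at a further cost of $O(\mu d^2/\epsilon^2)$ bits.

If $\epsilon>5$, stop the second phase at the first $i$ with $2^i\ge3\mu/(\epsilon-2)$. Then $2^i=O(1+\mu/\epsilon)$ and
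$$h\le2f'\le3f_i\le3(1+\mu2^{-i})h\le(1+\epsilon)h.$$

In either case, evaluating the approximation at $(\beta,1)$ gives (1). ∎

This completes the proof of Theorem 1. Evaluating at $(\beta,0)$ gives the same upper bound for $\mathcal R$, and Theorem 2 was proved through $\mathcal R$. The statement about $\ell_1$ sketches follows because $\|X\beta\|_1$ is the ReLU loss of the rows $\pm x_i$, and because $\mathcal R(\beta)=\frac12\|X\beta\|_1$ when $\mu(X)=1$.

## 4 Future work

Theorem 3 is information-theoretic, and we do not know whether its space bound can be attained in polynomial time. When $\epsilon$ is smaller than every fixed power of $1/d$, the factor $r^4$ in Theorem 2 remains. Some restriction on $\epsilon$ is necessary, since $\ell_1$ sketches in fixed dimension need $o(\epsilon^{-2})$ words [8]. Finally, our lower bounds concern the for-all guarantee (1). They do not replace the $\tilde\Omega(\mu d)$ bound of [5] for the weaker for-each guarantee.

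## Appendix A Preliminaries

### A.1 Talagrand's inequality

**Fact 1** ([13, Theorem 5.2.16]). *If $f:\mathbb R^N\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm, and $s$ is uniform on $\{\pm1\}^N$, then $\Pr[|f(s)-\mathbb Ef(s)|\ge t]\le2e^{-ct^2/L^2}$.*

### A.2 Log-concavity

We use two standard consequences of the Prékopa–Leindler inequality. For a measure with a log-concave density, the logarithm of the measure of a convex set is concave under Minkowski combinations. Also, a nonzero linear functional of a uniform point in a convex body has a log-concave tail function.

**Fact 2.** *Let $Y$ be a linear functional of a uniform point in a convex body, with $\mathbb E|Y|\le L$. For all integers $k\ge1$,*
$$\mathbb EY_+^k\le k!\,(CL)^{k-1}\,\mathbb EY_+,\qquad \mathbb E|Y|^k\le k!\,(CL)^k .$$

*Proof.* Assume $Y\not\equiv0$ and $k\ge2$, and put $T(t)=\Pr[Y>t]$. Markov's inequality gives $T(-4L)\ge3/4$ and $T(4L)\le1/4$. By log-concavity, $T(t+8L)\le T(t)/3$ for $t\ge0$. So the integral of $T$ over $[8Li,8L(i+1)]$ is at most $3^{-i}\mathbb EY_+$, and
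$$\mathbb EY_+^k\le k(8L)^{k-1}\,\mathbb EY_+\sum_{i\ge0}(i+1)^{k-1}3^{-i}.$$
Now use $(i+1)^{k-1}\le(k-1)!\,e^{i+1}$. Applying the result to $Y$ and $-Y$ gives the second bound. ∎

### A.3 Nets from random descriptions

**Fact 3.** *Let $\Pi$ be a probability measure, and attach a list of at most $T$ functions to each outcome. Suppose that for each $f$ in a finite family there is a probability measure $P_f\le e^\kappa\Pi$ under which, with probability at least $1/2$, the list contains a function within $\delta$ of $f$. Then the family has a $2\delta$-net of size at most $2Te^\kappa$.*

*Proof.* Take a maximal subfamily with pairwise distances greater than $2\delta$. The success event of each member has $\Pi$-measure at least $e^{-\kappa}/2$, and each outcome lies in at most $T$ of these events. ∎

## Appendix B Proofs

**Proof of Lemma 1.** We have $\mathcal L(t\beta)/t\to\mathcal R(\beta)$ as $t\to\infty$. So inputs for which the same function $\tilde{\mathcal L}$ satisfies (1) are compatible. Fix the random bits so that the data structure is correct on at least $2/3$ of the family. Each memory state serves at most a fraction $\rho$, so there are at least $2/(3\rho)$ states. ∎

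**Proof of Lemma 2.** Put $u=\langle\tilde a,\beta\rangle$. For any $\beta$, the two rows belonging to $a$ contribute $Mu_++(-u)_+=(M+1)u_+-u$ to $\mathcal R(\beta)$. Negating $u$ changes this by a factor at most $M$, so $\mu(X)\le M$.

For the stated $\beta$ and $a\in A_{g'}$,
$$u=\langle a,y\rangle-t-2(R+1)\big(1-\langle c_g,c_{g'}\rangle/k\big).$$
If $g'=g$, this is $\langle a,y\rangle-t\in[-R,R+1]$. Otherwise it lies in $[-5(R+1),0]$. Thus $\sum u_+=F$ and $\sum(-u)_+\le5(R+1)Gn_0$, which gives both claims. ∎

**Proof of Lemma 3.** We use an extremal argument in the style of [6]. For a probability measure $\rho$ on $Q$, put
$$\varphi_\rho(a)=\int\langle a,x\rangle_+\,d\rho(x),\qquad I(\rho)=\int_{\mathbb R^d}e^{-\varphi_\rho(a)}\,da.$$
The value $I(\rho)$ is finite for the uniform measure. By Fatou's lemma, $I$ is weakly lower semicontinuous. It therefore has a minimizer $\rho$. Write $\varphi=\varphi_\rho$ and $W=\{\varphi\le1\}$. This closed convex set contains a neighborhood of $0$ and has finite volume, so it is a convex body.

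For $x\in Q$, differentiate $I((1-t)\rho+t\delta_x)$ at $t=0^+$. Dominated convergence applies because the function in the exponent stays at least $\varphi/2$ for $t\le1/2$. Minimality gives
$$\int\big(\varphi(a)-\langle a,x\rangle_+\big)e^{-\varphi(a)}\,da\ge0.$$
In polar coordinates, integrating a positively $1$-homogeneous function against $e^{-\varphi}$ gives a fixed positive multiple of its integral over $W$. Hence $\mathbb E\langle b,x\rangle_+\le\mathbb E\varphi(b)\le1$, proving (i).

Let $\alpha$ represent $h\in\mathcal H$, with no atom at $0$. By Fubini's theorem, $\int\varphi\,d\alpha=\int h\,d\rho\le1$ and $\int\mathbb E_z|\langle a,z\rangle|\,d\alpha=\mathbb E(h(z)+h(-z))\le2\mu$. So the positively homogeneous function
$$w(a)=\tfrac12\varphi(a)+\tfrac1{4\mu}\mathbb E_z|\langle a,z\rangle|$$
has integral at most $1$. Push $w\,d\alpha$ forward under $a\mapsto a/w(a)$ and place the remaining probability at $0$. This distribution represents $h$ and is supported on $\{w\le1\}$, proving (ii). ∎

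**Proof of Lemma 4.** We construct a learner whose state is a convex body. It approximates $\mathcal Ah$ after $O(\mu d/\epsilon^2)$ corrections, each of which costs $O(d)$ bits.

*Step 1: a common barycenter.* If $\alpha$ represents $h$, then $\theta_h=\int a\,d\alpha$ satisfies $|\langle\theta_h,x\rangle|=|h(x)-h(-x)|\le\mu$ on $Q$. By the volumetric bound, these linear functions have an $\epsilon$-net of at most $(3\mu/\epsilon)^d$ linear functions. Treat each net point $\theta'$ separately, and replace each $h$ assigned to it by
$$h'=\tfrac13\big(h+\langle\theta'-\theta_h,\cdot\rangle_++\rho\|\cdot\|_1\big),$$
where $\rho>0$ is so small that $\rho\|x\|_1\le\epsilon$ on $Q$. Then $h'\in\mathcal H$ and $|3h'-h|\le2\epsilon$ on $Q$.

We may therefore assume that the members of $\mathcal F$ have representing measures with a common value $\theta=\int a\,d\alpha$, and with mass at least $\rho/3$ at each $\pm e_i$.

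*Step 2: the potential.* For a convex body $K$, define
$$\operatorname{vol}_\theta(K)=\int_Ke^{\langle\theta,y\rangle}dy,\qquad \Phi_\alpha(K)=\int\sigma_K\,d\alpha-\log\operatorname{vol}_\theta(K).$$
Let $w_i$ be the width of $K$ in direction $e_i$. For each of our measures, sublinearity gives $\int\sigma_K\,d\alpha\ge\sigma_K(\theta)+\frac\rho3\sum_iw_i$. Also $\log\operatorname{vol}_\theta(K)\le\sigma_K(\theta)+\sum_i\log w_i$. Hence
$$V=\inf_K\max_\alpha\Phi_\alpha(K)$$
is finite, where the maximum is over our finitely many measures. Choose $K_0$ with $\max_\alpha\Phi_\alpha(K_0)\le V+1$.

Each $\Phi_\alpha$ is convex under Minkowski combinations. So the vectors that dominate $(\Phi_\alpha(K))_\alpha$ coordinatewise for some $K$ form a convex set. Separating it from $\{u:\max_\alpha u_\alpha<V\}$ gives a convex combination $\alpha_*$ of our measures with $\Phi_{\alpha_*}(K)\ge V$ for all $K$. Let $h_*\in\mathcal H$ be the function it represents.

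Now fix $h\in\mathcal F$, with measure $\alpha$. Put $\bar h=(h+h_*)/2$ and $\Phi=\Phi_{(\alpha+\alpha_*)/2}$. Then $\Phi(K_0)\le V+1$. A change of variables gives $\operatorname{vol}_\theta(K/2)\ge2^{-d}e^{-\sigma_K(\theta)/2}\operatorname{vol}_\theta(K)$. Therefore
$$\Phi(K)=\frac12\int\sigma_K\,d\alpha+\Phi_{\alpha_*}(K/2)+\log\frac{\operatorname{vol}_\theta(K/2)}{\operatorname{vol}_\theta(K)}\ge V-d\log2.$$
In particular,
$$\Phi(K_0)-\Phi(K)\le2d\quad\text{for every convex body }K.\tag{5}$$

*Step 3: one update.* With $\mathbf n$ the outer unit normal, the prediction of $K$ is the continuous function
$$p_K(x)=\frac1{\operatorname{vol}_\theta(K)}\int_{\partial K}\langle\mathbf n(y),x\rangle_+\,e^{\langle\theta,y\rangle}\,dy.$$
Let $\tau=\epsilon/(100\mu)$. For $x\in Q$, set
$$K^{+,x}=K+[0,\tau x],\qquad K^{-,x}=K\cap(K-\tau x).$$
The first operation extends each chord parallel to $x$ by $\tau x$ at its front end. The second removes at most that much from the front end. Writing $u=\langle\theta,x\rangle$ and integrating over chords, we get for $s=\pm1$
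$$\frac{\operatorname{vol}_\theta(K^{s,x})}{\operatorname{vol}_\theta(K)}\ge1+s\,p_K(x)\int_0^\tau e^{sut}\,dt.$$
Since $|u|\le\mu$, the integral is within $\mu\tau^2$ of $\tau$.

Suppose $p_K(x)\le2$. The ratio is then at least $1+s\tau p_K(x)-2\mu\tau^2>0$, so $K^{s,x}$ is a convex body. Moreover $\sigma_{K^{s,x}}(a)\le\sigma_K(a)+s\tau\langle a,x\rangle_+$. For $s=-1$ this follows from $K^{-,x}+[0,\tau x]\subseteq K$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
$$\Phi(K)-\Phi(K^{s,x})\ge s\tau\big(p_K(x)-\bar h(x)\big)-7\mu\tau^2.\tag{6}$$

If instead $p_K(x)>2$, then (6) holds for $s=+1$ with $2$ in place of $p_K(x)$. As $\bar h\le1$ on $Q$, this update lowers $\Phi$ by at least $\tau/2$. Repeat such updates while possible, always using the first eligible $x$ in a fixed dense sequence in $Q$. By (5) the process stops. It ends at a body $\operatorname{reg}(K)$ whose prediction is at most $2$ on $Q$. The map $\operatorname{reg}$ does not depend on $h$ and does not increase $\Phi$.

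*Step 4: the description.* Let $T=\lceil800\mu d/\epsilon^2\rceil$, and let $\Pi$ be uniform on $(\{\pm1\}\times Q)^T$. An outcome $((s_t,y_t))_t$ determines
$$K_1=\operatorname{reg}(K_0),\qquad K_{t+1}=\operatorname{reg}(K_t^{s_t,y_t}).$$
Attach to it the list $\mathcal Ap_{K_1},\dots,\mathcal Ap_{K_T}$.

Define $P_h$ sequentially. Suppose no list entry up to time $t$ is within $\epsilon$ of $\mathcal A\bar h$. Take the first point $x_t$ of the dense sequence, and the sign $s_t$, for which $s_t\mathcal A(p_{K_t}-\bar h)(x_t)>\epsilon$. Set $y_t=(x_t+z_t)/2$, with a fresh uniform $z_t\in Q$. Once some entry is within $\epsilon$, draw all remaining pairs uniformly. Each step has conditional density at most $2^{d+1}$, so $P_h\le2^{(d+1)T}\Pi$.

By (6), each step before the first success lowers $\Phi$ by at least $\tau\epsilon-7\mu\tau^2\ge\tau\epsilon/2$ in conditional expectation. By (5), the expected number of such steps is at most $4d/(\tau\epsilon)\le T/2$. So the list succeeds with probability at least $1/2$.

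Fact 3 gives a $2\epsilon$-net of size $2T\cdot2^{(d+1)T}$ for the functions $\mathcal A\bar h$. Since $h=2\bar h-h_*$ and $h_*$ is fixed, the lemma follows. ∎

**Proof of Lemma 5.** Put $\eta=2^{-j}$, $f=h_{j+1}-h_j$ and $\kappa=2d\log(6/\eta)$. Let $b',z'$ be independent copies of $b,z$. For $x\in Q$, define
$$\omega=\big(a+\tfrac\eta2b,\ a+\eta b'\big),\qquad \zeta=\big(x+\tfrac\eta2z,\ x+\eta z'\big),$$
$$D(\omega,\zeta)=\langle\omega_1,\zeta_1\rangle_+-\langle\omega_2,\zeta_2\rangle_+ .$$
Then $\mathbb ED=f(x)$. The law of $\omega$ is at most $e^\kappa$ times the uniform law on $3W\times3W$. The law $\pi_x$ of $\zeta$ is at most $e^\kappa$ times the uniform law $\pi$ on $2Q\times2Q$.

*Step 1: moments.* Let $U=\langle a,x\rangle$. For $\eta'\in\{\eta/2,\eta\}$,
$$\langle a+\eta'b,x+\eta'z\rangle=U+\eta'Y,\qquad Y=\langle a,z\rangle+\langle b,x\rangle+\eta'\langle b,z\rangle.$$
Fact 2 applies with $L=4\mu$ to each of the three terms of $Y$, conditionally on $a$ for the first and on $z$ for the third. The positive part of each term has unconditional mean at most $1$. Hence, for $k\ge2$,
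$$\mathbb EY_+^k\le k!\,(C\mu)^{k-1},\qquad \mathbb E\big[|Y|^{k-1}\mid a\big]\le(k-1)!\,(C\mu)^{k-1}.$$
Considering the two signs of $Y$ separately shows that
$$\big|(U+\eta'Y)_+-U_+\big|^k\le\eta^kY_+^k+\eta^{k-1}U_+|Y|^{k-1}.$$
The variable $U$ depends only on $a$, and $\mathbb EU_+=h(x)\le1$. Since $D$ is a difference of two such increments,
$$\mathbb E|D|^k\le k!\,\Lambda^{k-1}\quad(k\ge2),\qquad\text{where }\Lambda=C\eta\mu.$$
Summing the exponential series gives
$$\log\mathbb Ee^{\lambda D}\le\lambda f(x)+2\lambda^2\Lambda\qquad\text{for }|\lambda|\le\frac1{2\Lambda}.\tag{7}$$

*Step 2: uniform estimation.* Draw $m=\lceil32\Lambda(\kappa+\log4)/\delta^2\rceil$ independent copies $\omega^1,\dots,\omega^m$ of $\omega$, and put
$$\hat f(x)=\frac1m\sum_{i=1}^m\int D(\omega^i,\zeta)\,d\pi_x(\zeta).$$
This function depends on $h$ only through the sample. For each of $\lambda=\pm\delta/(8\Lambda)$, let
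$$\psi(\zeta)=\log\mathbb E_\omega e^{\lambda D(\omega,\zeta)},\qquad \Gamma(\zeta)=\lambda\sum_iD(\omega^i,\zeta)-m\psi(\zeta).$$
We have $\mathbb E\int e^\Gamma d\pi=1$. By Markov's inequality, with probability at least $1/2$, $\int e^\Gamma d\pi\le4$ for both values of $\lambda$. On this event, for all $x\in Q$ simultaneously,
$$\int\Gamma\,d\pi_x\le\log\int e^\Gamma d\pi_x\le\kappa+\log4.$$
Jensen's inequality and (7) give $\int\psi\,d\pi_x\le\lambda f(x)+2\lambda^2\Lambda$. Combining the two bounds,
$$|\hat f(x)-f(x)|\le2|\lambda|\Lambda+\frac{\kappa+\log4}{|\lambda|m}\le\frac\delta2 .$$

The law of the sample is at most $e^{m\kappa}$ times the uniform law on $(3W\times3W)^m$. Fact 3 gives a $\delta$-net of size $2e^{m\kappa}$. Since $\kappa=O((j+1)d)$ and $\Lambda=O(2^{-j}\mu)$, this is the stated bound. ∎
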